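# THE LOAD THAT A COMMUNICATION NETWORK CAN CARRY UNDER COMPETITIVE ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\ge2$ users share a directed network with Kleinrock (M/M/1) delays, each splitting its traffic so as to minimize its own delay. We prove that a Nash equilibrium with finite delays exists whenever the traffic can be routed with all utilizations below $2/(1+\sqrt K)$, and that this constant cannot be increased. Multiplying the capacities by $(1+\sqrt K)/2$ makes every equilibrium at least as good as the original optimum, while a smaller factor does not even ensure existence. For $K\ge4$ the same factor, applied to the demands, is exact for the class of all smooth nondecreasing delays with convex total cost. If the users have a common origin and destination, equilibria for Kleinrock delays exist up to saturation, and their worst ratio to the optimum, over all networks and loads, is exactly $(K+1)^2/4$.

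*Key words.* Telecommunication networks, multicommodity flows, congestion, atomic splittable routing games, price of anarchy, capacity augmentation.

## 1. Introduction.

How much capacity must be added to a congested network, and what delay results? Bonnans and Haddou (2000) answered this question for a single operator who minimizes the average delay of Kleinrock (1964). If saturated capacities $\gamma$ are raised to $\gamma+t\omega$ with $\omega>0$, any $t>0$ is enough, and the optimal cost is of order $1/t$.

We ask the same question when the traffic belongs to $K$ competing users. This is the routing game of Orda, Rom, and Shimkin (1993). Their existence theorem assumes that whenever some costs are infinite, one of the affected users can recover a finite cost alone. That assumption is natural for parallel links. In a general network it leaves open at which loads an equilibrium with finite delays exists.

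For infinitesimal users the answer is known. Equilibria exist up to saturation, and doubling the capacities makes them as good as the original optimum (Roughgarden and Tardos 2002). Without added capacity, the ratio of equilibrium cost to optimal cost, called the price of anarchy, can approach the number of arcs (Haviv and Roughgarden 2007).

For finitely many users, the sharp results on Kleinrock delays concern parallel servers. There, Ayesta, Brun, and Prabhu (2011) placed the worst price of anarchy between $K/(2\sqrt K-1)$ and $\sqrt K$, and Doncel et al. (2014) showed that the inefficiency disappears in heavy traffic. Series-parallel networks are treated by Bhaskar, Fleischer, and Huang (2010). Kameda and Pourtallier (2002) found that users with different origins can suffer unbounded losses close to saturation.

For arbitrary networks, Cominetti, Correa, and Stier-Moses (2009), Harks (2011), and Roughgarden and Schoppmann (2015) obtained bounds in terms of constants attached to the class of delay functions. The first of these papers includes bounds with augmented demands. The general constants are finite for polynomials of bounded degree, but not for Kleinrock delays.

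Our results are as follows. Put
$$\beta:=\frac{1+\sqrt K}{2}.$$

* **Arbitrary endpoints, Kleinrock delays (Theorem 4.5).** An equilibrium exists if the load is less than $1/\beta$. Every equilibrium then costs at most the optimum for the capacities $\gamma/\beta$. For each larger load, some acyclic network has no equilibrium with finite delays. Thus two users can make about 17% of the capacity unusable, and nine users about half.
* **Common endpoints, Kleinrock delays (Theorem 5.3).** Equilibria exist at all loads below 1. The worst price of anarchy is exactly $(K+1)^2/4$, and exactly $K/(2\sqrt K-1)$ for equal demands. So the order $\sqrt K$ found for parallel servers does not extend to networks.
* **General delays (Theorem 6.2).** For smooth nondecreasing delays with convex total cost, we find the least factor by which the demands of a central planner must be multiplied for its cost to be at least that of every equilibrium. This factor is $\beta$ for $K\ge4$, and slightly larger for $K=2,3$.

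Roughgarden and Tardos (2002, §5) state the factor 2 for finitely many users as well. Our last result shows that this holds exactly when $K\le9$. That it fails for some number of users can already be inferred from the lower bounds of Roughgarden and Schoppmann (2015) for polynomials of high degree.

For the upper bounds we use the method of the three papers on arbitrary networks cited above: sum the variational inequalities of the users, and estimate each arc through its largest share. The new ingredients are inequalities that remain sharp at the pole of the delay, two families of networks that attain them, and a rigidity argument that excludes all equilibria, symmetric or not.

The game is defined in §2, and §3 collects four lemmas. Arbitrary endpoints are studied in §4, common endpoints in §5, and general delays in §6. Section 7 returns to the parameter $t$ of Bonnans and Haddou.

NOTATIONS. Inequalities between vectors are componentwise, $x\cdot y$ is the scalar product, $e_k$ is a unit coordinate vector, and $a^+:=\max(a,0)$. Arcs are indexed by $i$ and users by $k$. Throughout, $K\ge2$.

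## 2. Competitive routing in packet-switched networks.

Consider a directed graph with $p$ arcs, incidence matrix $A$, and capacities $\gamma_i>0$. User $k$ sends an amount $v^k>0$ from $o^k$ to $d^k$, so that it chooses a flow in
$$X^k:=\{x^k\in\mathbb R^p:\ Ax^k=b^k,\ x^k\ge0\},$$
where $b^k$ is the corresponding vector of node balances. A *routing* is an element $x$ of $X^1\times\dots\times X^K$. Its total flow and residual capacities are
$$\bar x:=\sum_{k=1}^Kx^k,\qquad x^0:=\gamma-\bar x .$$
The routing is *admissible* if $x^0>0$. The cost of user $k$ and the total cost are then
$$C^k(x):=\sum_i\frac{x^k_i}{x^0_i},\qquad C(x):=\sum_i\frac{\bar x_i}{x^0_i}.$$
Let $V(\gamma)$ be the minimum of $C$ over admissible routings. The objective of Bonnans and Haddou is $C+p$. The *load* of the network is
$$\rho:=\min_x\max_i\ \bar x_i/\gamma_i,$$
so admissible routings exist if and only if $\rho<1$.

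An *equilibrium* is an admissible routing at which no user can lower its cost by changing its own flow. A change that saturates an arc has infinite cost. In this paper, therefore, equilibria always have finite delays.

The function $C^k$ is convex in $x^k$. Its gradient is the vector of *lengths*
$$y^k_i=y^k_i(x):=\frac{x_i^0+x_i^k}{(x^0_i)^2}. \tag{2.1}$$
Hence an admissible routing is an equilibrium if and only if
$$y^k\cdot(z^k-x^k)\ge0\qquad\text{for all } z^k\in X^k,\quad k=1,\dots,K. \tag{2.2}$$
Equivalently, each $x^k$ is carried by shortest paths for $y^k$. To verify this, it suffices to give a node potential that increases by at most $y_i^k$ along each arc $i$, with equality where $x_i^k>0$.

## 3. Preliminary estimates.

The constant $\beta$ comes from the following inequality.

LEMMA 3.1. *For all real $a_1,\dots,a_K$, one has $a_1\sum_ka_k\le\beta\sum_ka_k^2$. Equality holds if $a_1=2\beta a_k$ for all $k\ge2$.*

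PROOF. Add the inequalities $a_1a_k\le a_1^2/(4\beta)+\beta a_k^2$ for $k\ge2$, and use $1+(K-1)/(4\beta)=\beta$. □

In the next proof we apply this with the residual capacity counted as part of the largest share.

LEMMA 3.2. *Let $x$ be admissible, and let $z$ be a routing with $\bar z<\gamma/\beta$. Then*
$$C(x)+\sum_ky^k\cdot(z^k-x^k)\le\sum_i\frac{\bar z_i}{\gamma_i/\beta-\bar z_i}. \tag{3.1}$$

PROOF. Fix an arc and omit its index. Write $s=x^0$. Let $a$ be the largest of $x^1,\dots,x^K$, and let $R$ be the sum of the squares of the other $K-1$ flows. The contribution of the arc to the left side is
$$\frac1{s^2}\Big(\sum_k(s+x^k)z^k-a^2-R\Big)\le\frac{(s+a)\bar z-a^2-R}{s^2}.$$
The number $s+a$ and the other $K-1$ flows add up to $\gamma$. By Lemma 3.1,
$$(s+a)\gamma\le\beta\big((s+a)^2+R\big).$$
Set $r:=\beta\bar z/\gamma\in[0,1)$. Using the Cauchy–Schwarz inequality for the last step,
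$$(s+a)\bar z\le r(s+a)^2+R\le a^2+\frac r{1-r}s^2+R .$$
The contribution is therefore at most $r/(1-r)$, which is the corresponding term on the right. □

A bound on the cost also yields existence. The argument uses the normalized equilibria of Rosen (1965).

LEMMA 3.3. *Let $z$ be admissible, let $\mu_1,\dots,\mu_K>0$, and let $M<\infty$. Suppose that $C(x)\le M$ for every admissible $x$ such that*
$$\sum_k\mu_k\,y^k(x)\cdot(z^k-x^k)\ge0. \tag{3.2}$$
*Then an equilibrium exists, and every equilibrium has cost at most $M$.*

PROOF. The second claim follows from (2.2). For the first, choose $\eta>0$ smaller than all $z_i^0$ and all $\gamma_i/(1+M)$. The set $D$ of routings with $x_i^0\ge\eta$ for all $i$ is compact and convex, and contains $z$. The lengths are continuous on $D$.

A variational inequality for a continuous map on a nonempty compact convex set has a solution (Hartman and Stampacchia 1966). So some $x\in D$ satisfies (3.2) with any element of $D$ in place of $z$. In particular $C(x)\le M$, whence $x_i^0\ge\gamma_i/(1+M)>\eta$ for all $i$. A short step from $x$ toward any routing thus stays in $D$, and (3.2) holds for all routings. Varying one user at a time gives (2.2). □

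In §5 we shall prescribe the flows first and choose the capacities afterward. A *link* is a path whose inner nodes meet no other arc. Its *delay* and *slope* are
$$\ell:=\sum_i\frac1{x_i^0},\qquad \ell':=\sum_i\frac1{(x^0_i)^2},$$
the sums being over its arcs. Its length for a user who sends the amount $a$ through it is $\ell+a\ell'$.

LEMMA 3.4. *Given the flows on a link, any pair with $\ell>0$ and $0<\ell'\le\ell^2$ can be realized by a suitable number of arcs and suitable capacities.*

PROOF. On the simplex $\{\xi\in\mathbb R^\nu_+:\sum\xi_i=\ell\}$, the function $\sum\xi_i^2$ takes every value in $[\ell^2/\nu,\ell^2]$. Take $\nu$ large and a point where the value is $\ell'$. For each $\xi_i>0$, use an arc with residual capacity $1/\xi_i$. □

## 4. The load at which equilibria disappear.

The positive part is now immediate.

LEMMA 4.1. *If $\rho<1/\beta$, an equilibrium exists, and every equilibrium satisfies $C(x)\le V(\gamma/\beta)$.*

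PROOF. Let $z$ be optimal for the capacities $\gamma/\beta$. By Lemma 3.2, Lemma 3.3 applies with $\mu_k=1$ and $M=V(\gamma/\beta)$. □

We next build networks in which each user has a private short route, but is drawn into long routes through the arcs that the others need. Fix integers $1\le m<n$ and $L\ge1$. Put $\alpha:=n/m$, and let $n_{kj}:=m$ if $k=j$ and $n_{kj}:=n$ otherwise.

The network $\mathcal N(m,n,L)$ consists of $K$ *blocks*. Block $j$ is built on the box
$$Z_j:=\prod_{k=1}^K\{1,\dots,n_{kj}\},\qquad |Z_j|=mn^{K-1}.$$

* Each point $\zeta\in Z_j$ is an arc of capacity 1, called a *cell*. Distinct cells have no common node.
* If $\zeta$ and $\zeta+e_k$ both belong to $Z_j$, a *connector of direction $k$* joins the head of the first to the tail of the second.
* Further connectors of direction $k$ join a node $o^{kj}$ to the tail of each cell with $\zeta_k=1$, and the head of each cell with $\zeta_k=n_{kj}$ to $d^k$. All connectors have capacity 2.
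* For $k\ne j$, the node $o^{kj}$ is $o^k$. The node $o^{kk}$ is reached from $o^k$ by an *access line* of $2Ln^{K-1}$ arcs of capacity $2n^{K-1}$. The length of this line is always at least $L$.

The graph is acyclic. A path from $o^k$ to $d^k$ crosses just one block $j$. It contains at least $n_{kj}$ cells and exactly $n_{kj}+1$ connectors of direction $k$. Call it a *lane* if it contains no other connector. The lanes of user $k$ in block $j$ partition the cells of that block.

Give every user the demand $\rho n^{K-1}$. Then $\rho$ is indeed the load. It is attained by spreading each user $k$ evenly over its lanes in block $k$. Conversely, every path contains at least $m$ cells, so the mean flow on a cell is at least $\rho$.

The critical load of this network will be
$$\rho(\alpha):=\frac{\alpha^2+K-1}{\alpha(\alpha+K-1)},\qquad\text{for which}\quad \rho(2\beta)=\frac1\beta . \tag{4.1}$$

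LEMMA 4.2. *Each network $\mathcal N(m,n,L)$ has a sequence of equilibria whose loads tend to $\rho(\alpha)$ and whose costs tend to infinity.*

PROOF. Let each user send $a\ge0$ on each of its lanes in its own block, and $b\ge0$ on each of its other lanes, where $a+(K-1)b=1-s$ and $s>0$. Every cell then has residual capacity $s$.

Within one block, all cells have the same length for user $k$, and so do all connectors of direction $k$. The lanes are therefore the shortest paths through the block. The routing is an equilibrium as soon as both kinds of lanes have equal length. After multiplication by $s^2$, this condition reads
$$m(s+a)-n(s+b)+O(s^2)=0,$$
where the remainder is continuous in $(a,b)$ and the estimate is uniform.

For small $s$, the left side is positive at $b=0$ and negative at $a=0$, so a solution exists. As $s\downarrow0$ we get $b\to1/(\alpha+K-1)$ and $a\to\alpha/(\alpha+K-1)$. The load $a+(K-1)b/\alpha$ tends to $\rho(\alpha)$, and each cell costs $(1-s)/s$. □

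To exclude all equilibria at higher loads, we must allow asymmetric flows and paths that change direction. The next lemma shows that a heavily congested block behaves like a uniform one.

Fix a block $j$ and an equilibrium. Let $\delta_{kj}$ be the distance for $y^k$ from $o^{kj}$ to $d^k$ through this block. Let $F_{kj}$ be the amount that user $k$ sends through it, and put
$$U_{kj}:=n_{kj}F_{kj}/|Z_j| .$$
Since cells have capacity 1, we have $\sum_kU_{kj}\le1$.

LEMMA 4.3. *Fix $m,n$ and $j$. Consider a sequence of equilibria, with $L$ and $\rho$ allowed to vary, along which $\max_k\delta_{kj}\to\infty$. Then there are numbers $Y\to\infty$ such that*
$$\delta_{kj}=n_{kj}\,Y\,\big(U_{kj}+o(1)\big),\qquad k=1,\dots,K. \tag{4.2}$$

PROOF. Write $\langle\cdot\rangle$ for the mean over the cells of the block, and set
$$Y_k:=\langle y^k\rangle,\qquad Y:=\sum_kY_k,\qquad \delta_k:=\delta_{kj}/n_{kj},\qquad U_k:=U_{kj}.$$
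A connector carries no more flow than an adjacent cell, so its length is at most 2. Averaging over the lanes of user $k$ gives
$$\delta_k\le Y_k+4. \tag{4.3}$$
In particular $Y\to\infty$. Since the user takes only shortest paths through the block, we also have
$$\langle y^kx^k\rangle\le\delta_kU_k. \tag{4.4}$$

On a cell with residual capacity $s$, we have $x^k=s^2y^k-s$. Moreover $\bar y:=\sum_ky^k$ satisfies $s^2\bar y=1+(K-1)s\in[1,K]$. Hence
$$y^kx^k=s^2(y^k)^2-sy^k\ge\frac{(y^k)^2}{\bar y}-\sqrt{K\bar y}.$$
Taking means, and using the Cauchy–Schwarz inequality on both terms,
$$\langle y^kx^k\rangle\ge Y_k^2/Y-\sqrt{KY}. \tag{4.5}$$

Let $(\eta_k,\xi_k,u_k)_k$ be a limit point of the bounded sequence $(Y_k/Y,\ \delta_k/Y,\ U_k)_k$. By (4.3)–(4.5),
$$0\le\xi_k\le\eta_k,\qquad \eta_k^2\le\xi_ku_k,\qquad \sum_ku_k\le1=\sum_k\eta_k .$$
The first two relations give $\eta_k\le u_k$, and the third then forces $\eta_k=u_k$ for all $k$. Returning to the first two, we obtain $\xi_k=u_k$. This holds at every limit point, which proves (4.2). □

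LEMMA 4.4. *Fix $m,n$ and $\varepsilon>0$. If $L$ is large enough, $\mathcal N(m,n,L)$ has no equilibrium at any load $\rho\ge\rho(\alpha)+\varepsilon$.*

PROOF. Suppose that such equilibria exist for a sequence $L\to\infty$. Let $\lambda_k$ be the distance from $o^k$ to $d^k$ for $y^k$, and let $\Lambda:=\sum_k\lambda_k$. After passing to a subsequence, $\lambda_j/\Lambda\to\theta_j$ and $U_{jj}\to u_j$ for every $j$. We claim that
$$u_j\le\varphi(\theta_j),\qquad \varphi(\theta):=\frac{\alpha\theta}{1-\theta+\alpha\theta}. \tag{4.6}$$

This is clear if $u_j=0$ or $\theta_j=1$. Otherwise user $j$ eventually uses its own block, so that $\lambda_j\ge L+\delta_{jj}$. Hence $\Lambda\to\infty$. Since $\theta_j<1$,
$$\sum_{k\ne j}\delta_{kj}\ge\Lambda-\lambda_j\to\infty,$$
and Lemma 4.3 applies. The same inequalities give
$$\delta_{jj}(\Lambda-\lambda_j)\le\lambda_j\sum_{k\ne j}\delta_{kj}.$$
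Divide by $Y\Lambda$ and use (4.2). In the limit,
$$mu_j(1-\theta_j)\le n\theta_j(1-u_j),$$
which is (4.6).

The function $\varphi$ is concave and $\sum_j\theta_j=1$. Therefore
$$\frac1K\sum_ju_j\le\varphi(1/K)=\frac\alpha{\alpha+K-1}.$$
On the other hand, adding the demands of all users gives
$$K\rho=\sum_j\Big(U_{jj}+\frac1\alpha\sum_{k\ne j}U_{kj}\Big)\le\sum_j\Big(U_{jj}+\frac{1-U_{jj}}\alpha\Big).$$
It follows that
$$\limsup\rho\le\frac1\alpha+\frac{\alpha-1}{\alpha+K-1}=\rho(\alpha),$$
a contradiction. □

These lemmas determine the threshold.

THEOREM 4.5. *Let $K\ge2$ and $\beta=(1+\sqrt K)/2$.*

(i) *Every network with Kleinrock delays, $K$ users and load $\rho<1/\beta$ has an equilibrium. All its equilibria satisfy $C(x)\le V(\gamma/\beta)$.*

(ii) *For every $\rho_0\in(1/\beta,1)$ there is an acyclic network, with $K$ users of equal demand, that has no equilibrium at any load in $[\rho_0,1)$. The same network has equilibria of arbitrarily large cost at loads less than $\rho_0$.*

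PROOF. Part (i) is Lemma 4.1. For (ii), choose $n/m$ so close to $2\beta$ that $\rho(\alpha)<\rho_0$, which is possible by (4.1). Then apply Lemmas 4.4 and 4.2. □

REMARK. Suppose that an optimal routing has all utilizations at most $r<1/\beta$. Taking it as $z$ in (3.1) bounds the price of anarchy by $\beta(1-r)/(1-\beta r)$. The proof of (i) also applies unchanged when each user owns several commodities or is restricted to given paths.

## 5. Users with a common origin and destination.

In this section $o^k=o$ and $d^k=d$ for all $k$. Set
$$\theta_k:=\frac{v^k}{v^1+\dots+v^K},\qquad \chi:=\frac14\Big(\sum_k\frac1{\theta_k}-K^2\Big).$$
Then $\chi\ge0$, and $\chi=0$ when the demands are equal.

LEMMA 5.1. *If $\rho<1$, an equilibrium exists. Every equilibrium satisfies*
$$C(x)\le\frac{(K+1)^2}4\,V(\gamma), \tag{5.1}$$
$$C(x)\le V(\gamma)+p\big(\chi+(\sqrt K-1)^2\big). \tag{5.2}$$
*If the demands are equal, it also satisfies*
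$$C(x)\le\frac K{2\sqrt K-1}\,V(\gamma). \tag{5.3}$$

PROOF. Let $z$ be optimal. As the endpoints are common, we may take $z^k=\theta_k\bar z$. By (2.2) and Lemma 3.3, it suffices to prove the bounds for every admissible $x$ that satisfies (3.2) with $\mu_k=1/\theta_k$.

On each arc, with its index omitted, put
$$q_k:=\frac{x^k}{x^0},\qquad f:=\sum_kq_k,\qquad g:=\frac{\bar z}{x^0},\qquad \xi:=\frac{z^0}{x^0}=1+f-g>0 .$$
The arc costs $f$ under $x$ and $f^*:=g/\xi$ under $z$. Inequality (3.2) becomes
$$\sum_i\Big[(K+f)g-\sum_k\frac{q_k+q_k^2}{\theta_k}\Big]\ge0. \tag{5.4}$$

We have $\sum_kq_k/\theta_k\ge f$, and $\sum_kq_k^2/\theta_k\ge f^2$ by the Cauchy–Schwarz inequality. Since also $f(f-g)\ge g(f-g)$,
$$\sum_if\le\sum_i\big[Kg-f(f-g)\big]\le\sum_ig\,(K+1-\xi)\le\frac{(K+1)^2}4\sum_i\frac g\xi .$$
This is (5.1).

Next, the Cauchy–Schwarz inequality gives $\sum_k(q_k+\frac12)^2/\theta_k\ge(f+\frac K2)^2$. So the inner sum in (5.4) is at least $f^2+Kf-\chi$, and
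$$\sum_i(K+f)(\xi-1)\le p\chi. \tag{5.5}$$
From $1+f^*=(1+f)/\xi$ we get
$$f-f^*-(K+f)(\xi-1)=(1+f)+(K+f)-\frac{1+f}\xi-(K+f)\xi .$$
The right side is at most $(\sqrt{K+f}-\sqrt{1+f})^2\le(\sqrt K-1)^2$. Summing and using (5.5) proves (5.2).

Finally let $\chi=0$ and $\mu:=1/(2\sqrt K-1)$, so that $\mu K\ge1$ and $1+\mu=2\mu\sqrt K$. Expanding both sides shows that
$$\mu(K+f)(f-f^*)-(1+f^*)(f-\mu Kf^*)=(\mu K-1)f+\mu\big(f-\sqrt Kf^*\big)^2\ge0 .$$
Dividing by $1+f^*$ gives $f-\mu Kf^*\le\mu(K+f)(\xi-1)$. Now (5.5) yields (5.3). □

In the next example the small users waste capacity by repeatedly moving backward. The optimal routing recovers this capacity and gains from it twice. One half lets the large user give up an expensive detour, and the other half relieves the congested arcs. Each effect contributes a factor close to $(K+1)/2$.

LEMMA 5.2. *The constant in (5.1) cannot be decreased.*

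PROOF. *Parameters.* Fix integers $1\le u<m$ and $N>2u+m$, and a real number $a>0$. Put
$$h:=1+a,\qquad T:=\frac{(m+1)h}{m-u}>h,\qquad \sigma:=\lceil(u+2)T\rceil,\qquad W:=(K-1)ua .$$
A further parameter $X$ will tend to infinity first. Let $\sigma_X>0$ solve
$$\sigma^2(\sigma_X+X)/\sigma_X^2=1+X,$$
so that $\sigma_X\to\sigma$. We call user 1 large and the other users small.

The main nodes are $o$, $d$, and the pairs $(r,j)$ with $0\le r\le N$ and $0\le j\le m+1$. We call $r$ the *level*, and give $o$ and $d$ the levels $-1$ and $N+1$. Define a potential by
$$\pi(r,j):=a+2+rT+(m-j)(T-h)\qquad(j\le m),$$
$$\pi(r,m+1):=\pi(r,0),\qquad\pi(o):=0,\qquad\pi(d):=\pi(N,0)+a+2 .$$

*Links and flows.* Each capacity is the prescribed flow plus the prescribed residual capacity. Lemma 3.4 is used in (d) and (e), with $X$ large.

(a) For $0\le r<N$ and $0\le j<m$ such that $u-m<r-j<N-u$, a single arc of residual capacity 1 joins $(r,j)$ to $(r+1,j+1)$. It carries $X$ from the large user and $a$ from each small user.

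(b) For $u<r<N$, a single arc of residual capacity 1 joins $(r,m)$ to $(r-u,0)$. It carries $a$ from each small user and nothing else.

(c) A *chain* is a link of $\sigma^2$ arcs of residual capacity $\sigma_X$, carrying $X$ from the large user and nothing else. For $0\le r<N$, a chain joins $(r,m)$ to $(r+1,0)$. A chain also joins $(r,j)$ to $(r+1,j+1)$ for each $j<m$ omitted in (a).

(d) The *detour* is $o\to(0,m+1)\to\dots\to(N,m+1)\to d$. Each of its steps is a link of delay $X$ and slope $2/W$. It carries $W/2$ from the large user.

(e) For $0\le j\le m$, links $o\to(0,j)$ and $(N,j)\to d$ carry $X$ from the large user and $a'$ from each small user. Here $a'=a$ on the first link if $j<m-u$, and on the second if $j>u$. Otherwise $a'=0$. Delay and slope are defined by
$$\ell+X\ell'=1+X,\qquad \ell+a'\ell'=\Delta\pi,$$
where $\Delta\pi\ge a+2$ is the increase of $\pi$ along the link. As $X\to\infty$, $\ell'\to1$ and $\ell\to\Delta\pi-a'\ge2$, so these links exist.

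(f) Each ordered pair of distinct main nodes on the same level is joined by an unused link with arcs of capacity $4W$. It has enough arcs for its delay to exceed $m(T-h)$. These links do not depend on $X$.

The flow of the large user is conserved at every node other than $o$ and $d$. A small user follows the diagonals $r-j=c$ with $u-m<c<N-u$. It enters those with $c\le0$ from $o$. If $c<N-m$, it passes from diagonal $c$ to diagonal $c+m-u$ by an arc (b), and otherwise it leaves for $d$. So its flow is conserved too.

*Equilibrium.* For the large user, every link that advances one level has length $1+X$. No link advances more, and this user takes no other links. Its paths are thus shortest.

For a small user we check the potential $\pi$. The arcs (a) and (b) have length $h$, and $\pi$ increases along them by $h$ and by $(m-u)T-mh=h$, respectively. Equality also holds on (e). Along a chain, $\pi$ increases by $h$ or by
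$$(m+1)T-mh=(u+1)T+h<\sigma,$$
whereas the length $\sigma^2/\sigma_X$ of the chain tends to $\sigma$. The required inequalities on (d) and (f) are clear. Hence the routing is an equilibrium for large $X$.

*A better routing.* It suffices to specify a total flow, which is then divided among the users in proportion to their demands. Call *stage $r$* the set of links from level $r$ to level $r+1$, for $0\le r<N$. The stage is *central* if $u\le r<N-u$. A central stage consists of $m$ arcs (a), one chain, and one step of the detour. The arcs (b) carry the total amount $W$ backward across it.

Empty all arcs (b). In each central stage, empty the detour, and lower the flow on the other links so that their residual capacities are multiplied by
$$\tau_X:=1+\frac W{2(m+\sigma_X)}.$$
This removes $W/2+W/2=W$ from the stage. In each other stage, lower the flow on one chain by the amount that crossed the stage backward. Every level is now balanced as a whole. The imbalance at a single node is at most $3W$, and the links (f) correct it at a cost that is bounded as $X\to\infty$.

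Put $S:=m+\sigma$ and $\tau:=1+W/(2S)$. Divide all costs by $X$ and let $X\to\infty$. A central stage costs $S+W/2=S\tau$ at the equilibrium, and $S/\tau$ in the new routing. The rest of the new routing costs at most a constant $E$ independent of $N$. Therefore
$$\liminf_{X\to\infty}\frac{C(x)}{V(\gamma)}\ge\frac{(N-2u)S\tau}{(N-2u)S/\tau+E},$$
and the right side tends to $\tau^2$ as $N\to\infty$. Finally, as $a\to\infty$,
$$\tau\to1+\frac{K-1}2\cdot\frac u{u+2}\cdot\frac{m-u}{m+1}.$$
Letting $m\to\infty$ and then $u\to\infty$ brings this to $(K+1)/2$. □

THEOREM 5.3. *Consider networks with Kleinrock delays, $K\ge2$ users with common endpoints, and load less than 1. Each of them has an equilibrium, and all its equilibria satisfy (5.2). The supremum of $C(x)/V(\gamma)$ over these networks and their equilibria is*
$$\frac{(K+1)^2}4 .$$
*If the demands are required to be equal, the supremum is $K/(2\sqrt K-1)$.*

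PROOF. Only the sharpness of (5.3) remains. The value is the lower bound of Ayesta, Brun, and Prabhu (2011), and here is an example within our model.

Let the total demand $X$ use one arc of capacity $X+1$. Add a parallel unused link of $N$ arcs of capacity $N/(1+X/K)$. Both routes have length $1+X/K$ for every user, so this is an equilibrium, of cost $X$. Now move the amount $\sqrt K-1$ to the second route. As $N\to\infty$, the new cost tends to
$$\frac{X-\sqrt K+1}{\sqrt K}+(\sqrt K-1)\Big(1+\frac XK\Big)=\frac{2\sqrt K-1}K\,X+O(1).$$
Let $X\to\infty$. □

## 6. Extensions.

For Kleinrock delays, dividing the capacities by $\beta$ is the same as multiplying the demands by $\beta$. In the latter form, the cost bound of Theorem 4.5 makes sense for any delay.

Call $\ell:\mathbb R_+\to\mathbb R_+$ *standard* if it is $C^2$ and nondecreasing, and $x\mapsto x\ell(x)$ is convex. In this section each arc has a standard delay $\ell_i$ and no capacity, and
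$$C^k(x)=\sum_ix_i^k\ell_i(\bar x_i),\qquad C=\sum_kC^k .$$
Again $C^k$ is convex in $x^k$, and equilibria are characterized by (2.2) with $y_i^k=\ell_i(\bar x_i)+x_i^k\ell_i'(\bar x_i)$. Define
$$\beta_2^*:=\frac{27-3\sqrt{33}}8\approx1.221,\qquad \beta_3^*:=\frac{81-9\sqrt{17}}{32}\approx1.372,\qquad \beta_K^*:=\frac{1+\sqrt K}2\quad(K\ge4).$$
Let $D(u):=2u-Ku^2/(K-1)$. If $K$ shares add up to 1 and the largest is $1-u$, the sum of their squares is at least $1-D(u)$. Equality holds when the other shares are equal.

LEMMA 6.1. *The condition*
$$\kappa\big(1-wD(u)\big)\ge1-uw^2\qquad\text{for all }0<w\le1,\ \ 0\le u\le1-1/K \tag{6.1}$$
*holds if and only if $\kappa\ge\beta_K^*$.*

PROOF. Since $1-wD(u)>0$, it suffices to show that (6.1) holds for $\kappa=\beta_K^*$, with equality somewhere. Write it as
$$uw+\frac{\kappa-1}w\ge\kappa D(u).$$
The function $D(u)/\sqrt u$ increases up to $u_0:=2(K-1)/(3K)$, where its value is $\frac43\sqrt{u_0}$, and decreases afterward.

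For $K=2,3$, the number $\kappa=\beta_K^*$ satisfies $2\sqrt{\kappa-1}=\frac43\kappa\sqrt{u_0}$ and $\kappa-1<u_0$. The left side is at least $2\sqrt{u(\kappa-1)}\ge\kappa D(u)$. Equality holds for $u=u_0$ and $w=\sqrt{(\kappa-1)/u_0}$.

For $K\ge4$, put $u_1:=\kappa-1$. Then $u_1\ge u_0$, because $3K\ge4(\sqrt K+1)$. If $u\le u_1$, the left side is smallest at $w=1$. There the inequality follows from Lemma 3.1, with equality for $u=1-1/\sqrt K$. If $u>u_1$, the case just treated gives $2u_1\ge\kappa D(u_1)$, and the left side is at least
$$2\sqrt{uu_1}\ge\kappa D(u_1)\sqrt{u/u_1}\ge\kappa D(u).\qquad\square$$

THEOREM 6.2. *Let $K\ge2$ and $\kappa>0$. The following statement holds if and only if $\kappa\ge\beta_K^*$: in every network with standard delays and $K$ users, one has $C(x)\le C(z)$ for every equilibrium $x$ and every routing $z$ of the demands $\kappa v^1,\dots,\kappa v^K$.*

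PROOF. Let $\kappa\ge\beta_K^*$. Applying (2.2) to $z^k/\kappa$, we see that it suffices to prove, on each arc,
$$\bar x\,\ell(\bar x)+\sum_ky^k(z^k-\kappa x^k)\le\bar z\,\ell(\bar z). \tag{6.2}$$
If $\bar x=0$, this is the monotonicity of $\ell$. Otherwise rescale the flow so that $\bar x=1$. Put
$$w:=\bar z,\qquad a:=\max_kx^k,\qquad Q:=\sum_k(x^k)^2 .$$
The left side of (6.2) is at most
$$(1+w-\kappa)\,\ell(1)+(aw-\kappa Q)\,\ell'(1). \tag{6.3}$$
By convexity, the right side is at least $\big(w\ell(1)+(w-1)\ell'(1)\big)^+$. We have $\kappa\ge1$, and $\kappa Q\ge a$ by (6.1). There are three cases.

* If $w\ge1$, the two coefficients in (6.3) are at most $w$ and $w-1$.
* If $w<1$ and $w\le\kappa-1$, both coefficients are nonpositive.
* If $\kappa-1<w<1$, the first coefficient is $\vartheta w$ with $\vartheta:=(1+w-\kappa)/w\in(0,1]$. By (6.1), $\kappa(1-w+wQ)\ge1-(1-a)w^2$. This says precisely that the second coefficient is at most $\vartheta(w-1)$.

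In each case (6.2) follows.

Now let $\kappa<\beta_K^*$. By continuity, (6.1) fails for some rational $w\in(0,1)$ and rational $u\in(0,1-1/K)$. Put $a:=1-u$ and $b:=u/(K-1)<a$. Choose integers $1\le m<n$ with
$$m(1-w+wa)=n(1-w+wb)=:\lambda .$$
Take the graph of §4, with zero delay on connectors and access lines. Add an arc of constant delay $\lambda$ from each $o^k$ to $d^k$.

Give the cells the delay $\psi(x)/x$. Here $\psi$ is smooth and convex, equals $(x-w)^+$ outside a small neighborhood of $w$, and $\eta:=\psi(w)$ is as small as we wish. This delay is standard, with value $1-w$ and derivative $w$ at $x=1$.

Let each user send $a$ on each lane of its own block and $b$ on each of its other lanes. All lanes have length $\lambda$, so this is an equilibrium. Its cost is $K|Z_1|(1-w)$, and the common demand $v$ satisfies $\lambda v=|Z_1|(1-wD(u))$.

To route $\kappa v$, send up to $w$ on each lane of the user's own block, and any remainder on the added arc. This costs at most
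$$K|Z_1|\Big(\eta+\big[\kappa(1-wD(u))-w(1-w+wa)\big]^+\Big).$$
Since (6.1) fails, the expression in brackets is less than
$$1-uw^2-w(1-w+wa)=1-w .$$
For small $\eta$, this routing is cheaper than the equilibrium. □

## 7. Conclusion.

We can now compare competition with central control in the setting of Bonnans and Haddou (2000). Fix the demands, and suppose that the capacities $\gamma$ are congested, that is, have load exactly 1. For $\omega>0$, their Theorem 7.4 provides a constant $A_\omega>0$ such that
$$V(\gamma+t\omega)=\frac{A_\omega}t+O(1)\qquad(t\downarrow0). \tag{7.1}$$

THEOREM 7.1. *Consider $K\ge2$ users and Kleinrock delays with capacities $\gamma+t\omega$, where $\gamma$ is congested and $\omega>0$. Put $t_K:=(\sqrt K-1)/2$.*

(i) *If the users have common endpoints, equilibria exist for every $t>0$. Any choice $x(t)$ of equilibria satisfies $C(x(t))=A_\omega/t+O(1)$ as $t\downarrow0$.*

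(ii) *If the endpoints are arbitrary and $\omega=\gamma$, equilibria exist for every $t>t_K$. They satisfy*
$$C(x(t))\le\frac{\beta A_\gamma}{t-t_K}+O(1)\qquad(t\downarrow t_K).$$

(iii) *For every $t_0\in(0,t_K)$ there is a congested acyclic network which, for $\omega=\gamma$, has no equilibrium for any $t\in(0,t_0]$.*

PROOF. Part (i) follows from Lemma 5.1 and (7.1). For $\omega=\gamma$ the load is $1/(1+t)$, and
$$\frac{1+t}\beta=1+\frac{t-t_K}\beta .$$
So (ii) follows from Theorem 4.5(i) and (7.1). Part (iii) is Theorem 4.5(ii) with $\rho_0=1/(1+t_0)$, since the game is unchanged when demands and capacities are multiplied by the same number. □

With common endpoints, competition thus preserves the leading term of the optimal delay. With distinct endpoints, it can postpone the existence of equilibria from $t=0$ to almost $t_K$, and no further.

We have not decided whether an equilibrium must exist when the load is exactly $1/\beta$. Also, the networks of §4 have size exponential in $K$, and we do not know whether networks of polynomial size can approach the threshold as closely.
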